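# LIMITS OF t-DIVERGENCE CLUSTERING: TIGHT CONDITIONAL BOUNDS FOR APPROXIMATING FEATURE-WEIGHTED k-MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well the feature-weighted $k$-means objective with the t-divergence loss can be minimized in the worst case. With $p$ features and a fixed weight exponent $\beta>1$, clustering on the best single feature has approximation ratio $O(p^{\beta-1})$. When $k$ is part of the input, no polynomial-time algorithm improves this exponent unless P = NP, even if features far outnumber observations. For fixed $k$ and input length $L$, we show under randomized Gap-ETH that the best ratio in time $O(L^s)$ is $k^{\Theta(k/s)}$, for $s$ between a large constant and a small multiple of $\log k$. The same bounds hold for the squared, absolute and Huber losses.

## 1 THE t-DIVERGENCE CLUSTERING PROBLEM

Learning feature weights along with the clusters is a common way to handle high-dimensional data. Paul et al. (2024) combine the weighted $k$-means method of Huang et al. (2005) with the t-divergence loss $\phi(z)=z\tan^{-1}z$. Their consistency result concerns global minimizers, whereas their algorithm is a local descent. We ask how close any efficient algorithm can come to the global minimum.

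Formally, fix $\beta>1$ and put $\gamma=1/(\beta-1)$. The input, of bit length $L$, consists of $k\ge2$ and points $x_1,\dots,x_n\in\mathbb Q^p$. The objective is

$$f(\Theta,w)=\sum_{i=1}^n\min_{1\le j\le k}\sum_{l=1}^p w_l^\beta\,\phi(x_{il}-\theta_{jl}),\qquad w_l\ge0,\quad\sum_l w_l=1. \tag{1}$$

For a clustering $c:[n]\to[k]$, let

$$D_l(c)=\min_{\theta\in\mathbb R^k}\sum_i\phi(x_{il}-\theta_{c(i)}),\qquad F(c)=\min_w\sum_l w_l^\beta D_l(c).$$

Then $\mathrm{OPT}=\min_cF(c)$ is the minimum of (1). An algorithm has *ratio* $\rho$ if it returns $c$ with $F(c)\le\rho\,\mathrm{OPT}$. We assume $\mathrm{OPT}>0$, since otherwise some feature takes at most $k$ values and the problem is trivial. Let $c^*$ be an optimal clustering, with optimal weights $w^*$. We use the following elementary properties, the first of which is due to Huang et al. (2005).

1. $F(c)^{-\gamma}=\sum_lD_l(c)^{-\gamma}$, and the best weights for $c$ are $w_l=(F(c)/D_l(c))^\gamma$.
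2. $a\phi(z)\le\phi(az)\le a^2\phi(z)$ for all $a\ge1$.
3. For $u\in[0,\infty)^p$, the function $d_u(x,y)=\big(\sum_lu_l\phi(x_l-y_l)\big)^{1/2}$ satisfies the triangle inequality.
4. If $D_l(c)\le K D_l(c^*)$ for all $l\in J$, then $F(c)\le K\big(\sum_{l\in J}w_l^*\big)^{-(\beta-1)}\mathrm{OPT}$.
5. Clustering on each feature separately and keeping the best result takes polynomial time and has ratio $O(p^{\beta-1})$.

Our proofs apply to every even loss that is positive away from zero, has Property 2, and is computable to constant relative accuracy in polynomial time. This includes the Huber loss and $|z|^q$ for $1\le q\le2$.

## 2 LIMITS OF APPROXIMATION

We use the randomized forms of two standard hypotheses. ETH says that, for some $\delta>0$, 3-SAT with $N$ variables has no bounded-error algorithm running in time $O(2^{\delta N})$. Gap-ETH says the same about distinguishing satisfiable 3-CNF formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

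**Many Clusters** Ordinary metric $k$-means has a constant-factor approximation (Ahmadian et al., 2017). Once the weights are learned, the single-feature rule of Property 5 is essentially optimal, even when $p\gg n$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. No polynomial-time algorithm has ratio $p^{(1-\epsilon)(\beta-1)}$*

*(a) on the instances with $n\le p^\epsilon$, unless P = NP;*

*(b) on the instances with $k\le(\log p)^{1+\epsilon}$ and $n\le k^2$, unless ETH fails.*

**Few Clusters** For smaller $k$, the ratio can be made independent of both $n$ and $p$.

**Theorem 2.** *For every integer $s\ge1$, there is a deterministic algorithm with running time $k^{O(k)}p^{O(s)}L^{O(1)}$ and ratio $O\big(sk^3\cdot k^{2(\beta-1)k/s}\big)$. The implied constants depend only on $\beta$.*

In particular, if $k=O(\log p/\log\log p)$, then ratio $O(p^\epsilon)$ is attainable in polynomial time for every fixed $\epsilon>0$. Under ETH, the change from this behavior to that of Theorem 1 therefore occurs at $k=(\log p)^{1\pm o(1)}$.

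Our main result is that the exponent $k/s$ in Theorem 2 has the right order.

**Theorem 3.** *Assume Gap-ETH. There is $\epsilon_0>0$, depending only on $\beta$, with the following property. For fixed integers $k,s$ with $1\le s\le\epsilon_0\log k$, no algorithm for $k$ clusters runs in time $O(L^s)$ and has ratio $k^{\epsilon_0k/s}$. The constant in the running time may depend arbitrarily on $k$ and $s$.*

Thus, under Gap-ETH, algorithms with running time $g(k)L^{O(1)}$ attain ratio $O(k^{\epsilon k})$ for every $\epsilon>0$, but cannot attain $k^{o(k)}$. Even $2^{O(k)}$ is out of reach. Table 1 collects the bounds.

Table 1: Approximation ratios for objective (1). The constant $s_0$ depends only on $\beta$. The hypotheses are needed only for the impossibility results.

| Regime | Attainable | Impossible | Hypothesis |
|---|---|---|---|
| Polynomial time, $n\le p^\epsilon$ | $O(p^{\beta-1})$ | $p^{(1-\epsilon)(\beta-1)}$ | P ≠ NP |
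| Polynomial time, $k\le(\log p)^{1+\epsilon}$ | $O(p^{\beta-1})$ | $p^{(1-\epsilon)(\beta-1)}$ | ETH |
| Fixed $k$, time $O(L^s)$, $s_0\le s\le\epsilon_0\log k$ | $k^{O(k/s)}$ | $k^{\epsilon_0k/s}$ | Gap-ETH |

Earlier analyses of weighted $k$-means concern convergence of the descent (Huang et al., 2005), consistency (Chakraborty & Das, 2019), and the structure of the objective and its weights (de Amorim & Makarenkov, 2026). We know of no earlier approximation guarantee or inapproximability bound for (1), even with the squared loss.

The closest complexity results concern choosing a subset of the features. Charikar et al. (2000) give approximation algorithms and hardness results for such problems. Bandyapadhyay et al. (2021) show under ETH that a categorical version has no exact algorithm with running time $g(k)p^{o(k)}n^{O(1)}$. The reduction in Theorem 1 is in the spirit of these works, amplified by graph products (Berman & Schnitger, 1992). Theorem 3 needs a different construction, in which each feature reveals only a coloring of the unknown clusters by a few colors.

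These are worst-case results, so they do not conflict with the experiments of Paul et al. (2024). The algorithm of Theorem 2 is not meant for practical use. The instances in Theorem 3 have $n>p$, and we do not determine the best ratio when $s\gg\log k$.

## A PROOF OF PROPERTIES

**Proof of Property 1.** Hölder's inequality gives $1=\sum_lw_l\le(\sum_lw_l^\beta D_l)^{1/\beta}(\sum_lD_l^{-\gamma})^{(\beta-1)/\beta}$, with equality when $w_l\propto D_l^{-\gamma}$.

**Proof of Property 2.** On $(0,\infty)$, the function $\tan^{-1}z$ increases and $(\tan^{-1}z)/z$ decreases.

**Proof of Property 3.** By Property 2, $\sqrt{\phi(z)}$ is increasing and $\sqrt{\phi(z)}/z$ is nonincreasing on $(0,\infty)$. Hence $\sqrt\phi$ is subadditive. Now apply Minkowski's inequality.

**Proof of Property 4.** By Property 1, $F(c)^{-\gamma}\ge K^{-\gamma}\sum_{l\in J}D_l(c^*)^{-\gamma}=(K\,\mathrm{OPT})^{-\gamma}\sum_{l\in J}w_l^*$.

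**Proof of Property 5.** By Property 3, moving a center to the nearest point of its cluster multiplies the cost by at most 4. So the cost of a cluster in one feature, and hence $F(c)$, can be computed within a constant factor in polynomial time. In one feature the optimal clusters may be taken to be intervals, so dynamic programming minimizes $D_l$ within a constant factor. Apply Property 4 to a feature with $w_l^*\ge1/p$.

## B PROOF OF THEOREM 1

Here and in Appendix D, we put $P=p^{\lceil\beta\rceil}$, so that $pP^{-\gamma}\le1$. We also use the fact that two points in one cluster that differ by at least $z$ in feature $l$ together contribute at least $\phi(z/2)$ to $D_l$.

Take a graph on a set $V$ of $N$ vertices, with $N$ large, and let $I$ be a maximum independent set. Take an integer $m\ge1$ and tuples $T_1,\dots,T_p\in V^r$. For $S\subseteq V$, let $\nu(S)=\#\{l:T_l\in S^r\}$. Put $k=mN+2$ and $\Delta=\phi(1/2)$.

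For each $y\in\{0,\dots,m\}^V$ whose support is an edge, create an *edge point* with coordinates

$$x_l=P\sum_{j=1}^r(m+1)^{j-1}y_{T_l(j)}.$$

Add the $k+1$ extra points $(j,\dots,j)$, $0\le j\le k$.

The restriction $y|_I$ has at most one nonzero entry, so it takes at most $k-1$ values. Cluster the edge points by this value, and put the extra points in the last cluster. If $T_l\in I^r$, then $D_l\le(k+1)\phi(k/2)\le2k^3\Delta$. Hence $\mathrm{OPT}^{-\gamma}\ge\nu(I)(2k^3\Delta)^{-\gamma}$.

Conversely, given $c$, let $S$ be the set of vertices $v$ such that $y_v$ is constant on the edge points of each cluster. Edge points supported in $S$ lie in distinct clusters, so $S$ spans at most $k/m^2$ edges. Two extra points share a cluster, so $D_l(c)\ge\Delta$ for all $l$. If $T_l\notin S^r$, then $D_l(c)\ge\phi(P/2)\ge P\Delta$. Thus $F(c)^{-\gamma}\le(\nu(S)+1)\Delta^{-\gamma}$, and ratio $p^{(1-\epsilon)(\beta-1)}$ implies

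$$\nu(S)+1\ge\frac{\nu(I)}{(2k^3)^\gamma p^{1-\epsilon}}. \tag{2}$$

**Proof of part (a):** Take $m=N+1$. Then $k<m^2$, so $S$ is independent. Use all $p=N^r$ tuples, where the constant $r$ is so large that $n\le p^\epsilon$ and $2(2k^3)^\gamma\le p^{\epsilon/2}$. By (2), $\max(|S|,1)\ge|I|/N^{1-\epsilon/2}$. Approximating maximum independent set within $N^{1-\epsilon/2}$ is NP-hard (Zuckerman, 2007).

**Proof of part (b):** Put $R=N^{\epsilon/8}$. Under ETH, for every $\epsilon'>0$, an $R$-approximation of maximum independent set requires time $2^{N^{1-\epsilon'}/R^{1+\epsilon'}}$ (Chalermsook et al., 2013, Theorem 1.2). We run two procedures and keep the larger independent set.

The first searches all sets of size at most $\lceil NR^{-1-\epsilon/6}\rceil$. It finds an $R$-approximation if $|I|\le NR^{-\epsilon/6}$.

The second uses the construction above with $m=1$, $r=\lceil N/R^2\rceil$, and $p=\lceil R^{r/3}\rceil$ independent uniform tuples. For large $N$ we have $\log p\ge N^{1-\epsilon/4}$, so $k\le(\log p)^{1+\epsilon}$. Also $n\le k^2$.

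Suppose $|I|>NR^{-\epsilon/6}$. Then $\mathbb E\nu(I)\ge p^{1-\epsilon/2}$, so $\nu(I)\ge p^{1-\epsilon/2}/2$ with probability $1-o(1)$. In that case (2) gives $\nu(S)\ge N$. A fixed set $S'$ with $|S'|<NR^{-1/3}$ has $\mathbb E\nu(S')\le2$, so $\Pr(\nu(S')\ge N)\le2^N/N!$. By a union bound, $|S|\ge NR^{-1/3}$ with probability $1-o(1)$. Since $S$ spans at most $N+2$ edges, the greedy algorithm for Turán's theorem finds an independent set of size at least $|S|^2/(3N+4)\ge N/R$.

The total time is $2^{O(NR^{-1-\epsilon/6}\log N)}$, which contradicts the cited bound for small $\epsilon'$. □

## C PROOF OF THEOREM 2

### C.1 SHORT LISTS

Different features may locate the same union of optimal clusters with very different accuracy. The next lemma lets us pass from a rough approximation to an accurate one. The distance between two sets is the size of their symmetric difference. The greedy packing is the density-net construction of Chan et al. (2006).

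**Lemma 1.** *Let $\mathcal A$ be a family of at most $R^k$ subsets of $[n]$, where $R\ge2$ is an integer. In time polynomial in $|\mathcal A|$, $n$ and $k$, one can compute lists $\mathcal L(A)\subseteq\mathcal A$, for $A\in\mathcal A$, of size at most $kR+1$ with the following property. For every $X\subseteq[n]$ there is a map $\chi_X:\mathcal A\to[k]$ such that*

$$\chi_X(A)=\chi_X(A')\quad\Longrightarrow\quad\min_{B\in\mathcal L(A)}|B\triangle X|\le9\,|A'\triangle X|.$$

*Proof.* Fix $A$. For each $j\in[k]$ with $R^{j-1}\le|\mathcal A|$, let $\mathcal N_j$ consist of the $\min(R^j,|\mathcal A|)$ members nearest to $A$. For $B\in\mathcal N_j$, let $\mathcal K(B)$ consist of the $R^{j-1}$ members of $\mathcal N_j$ nearest to $B$, and let $r(B)$ be their largest distance from $B$. Scan $\mathcal N_j$ in increasing order of $r(B)$. Keep $B$ if $\mathcal K(B)$ is disjoint from $\mathcal K(B')$ for every $B'$ already kept for this $j$. At most $R$ sets are kept for each $j$. Let $\mathcal L(A)$ consist of $A$ and all kept sets.

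Let $\chi_X(A)$ be the least $j\ge1$ such that at most $R^j$ members lie within distance $3|A\triangle X|$ of $X$. At least $R^{j-1}$ members then do so.

Suppose $\chi_X(A)=\chi_X(A')=j$, and write $\delta=|A\triangle X|$ and $\delta'=|A'\triangle X|$. If $\delta\le3\delta'$, take $B=A$. Otherwise, note that the members within $2\delta$ of $A$ are within $3\delta$ of $X$. There are at most $R^j$ of them, so they all belong to $\mathcal N_j$. They include all members within $3\delta'$ of $X$, which number at least $R^{j-1}$ and include $A'$. Hence $r(A')\le4\delta'$. Some kept $B$ has $r(B)\le r(A')$ and $\mathcal K(B)\cap\mathcal K(A')\ne\emptyset$. This $B$ is within $8\delta'$ of $A'$, and so within $9\delta'$ of $X$. □

### C.2 CLUSTERING ALGORITHM

By Property 5, we may assume $p\ge2$. Let $\mathcal U$ be the set of vectors $\sum_{j=1}^s2^{-a_j}\mathbf e_{l_j}$, where the $\mathbf e_l$ are the coordinate vectors of $\mathbb R^p$ and the $a_j$ are integers with $0\le a_j\le\lceil\beta\rceil\lceil\log_2(2p)\rceil$. Then $|\mathcal U|=p^{O(s)}$.

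The $k$-means problem in a finite metric space has a deterministic polynomial-time constant-factor approximation (Ahmadian et al., 2017). We apply it to the data under $d_u$, after rounding distances up by a factor of at most 2 and taking shortest paths. Restricting centers to data points costs a factor of at most 4. So we obtain a map $z_u:[n]\to\mathbb R^p$ with at most $k$ values for which $\sum_id_u(x_i,z_u(i))^2$ is within an absolute constant of its minimum over all such maps.

For an edge $e$ of a tree on $[k]$, let $U_e$ be the component containing vertex 1 after $e$ is deleted.

**Algorithm 1** Approximate minimization of (1)

**Input:** the data, $k$ and $s$. **Output:** a clustering.

- **Step 1:** Compute $z_u$ for every $u\in\mathcal U$. Call $b:[n]\to[k]$ a *seed* if, for some $u$, the value $b(i)$ depends only on $z_u(i)$.
- **Step 2:** Let $\mathcal A$ consist of all sets $b^{-1}(U)$, with $b$ a seed and $U\subseteq[k]$. Compute the lists of Lemma 1 with $R=\lceil|\mathcal A|^{1/k}\rceil$.
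- **Step 3:** Enumerate a seed $b$, a tree on $[k]$, an ordering of its edges, and a set $B_e\in\mathcal L(b^{-1}(U_e))$ for each edge $e$.
- **Step 4:** For each choice and each point $i$, start with the whole tree and go through its edges in order. If $e$ lies in the current subtree, delete it. Keep the part inside $U_e$ if $i\in B_e$, and the other part otherwise. Let $c(i)$ be the vertex that remains.
- **Step 5:** Return the clustering with the smallest $F(c)$, evaluated within a constant factor.

There are at most $k^k|\mathcal U|$ seeds. Also $|\mathcal A|\le2^k|\mathcal U|$ and $R^k\le2^k|\mathcal A|$. Step 3 therefore has $k^{O(k)}|\mathcal U|^2$ choices, which gives the stated running time.

### C.3 APPROXIMATION RATIO

Let $\theta_1,\dots,\theta_k$ be optimal centers for $c^*$. Call $l$ *heavy* if $w_l^*\ge1/(2p)$. Heavy features have total weight at least $1/2$. For such $l$, put $a_l=\lceil\log_2(D_l(c^*)/\mathrm{OPT})\rceil$, so that

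$$\mathrm{OPT}/2<2^{-a_l}D_l(c^*)\le\mathrm{OPT}. \tag{3}$$

For a tuple $T=(l_1,\dots,l_s)$ of heavy features, the vector $u=\sum_j2^{-a_{l_j}}\mathbf e_{l_j}$ belongs to $\mathcal U$ by Property 1. Write $d_T=d_u$. By (3), $\sum_id_T(x_i,\theta_{c^*(i)})^2\le s\,\mathrm{OPT}$.

Let $b_T(i)$ be the first index of an optimal center that is $d_T$-nearest to $z_u(i)$. Then $b_T$ is a seed, and $d_T(\theta_{b_T(i)},\theta_{c^*(i)})\le2d_T(z_u(i),\theta_{c^*(i)})$. The triangle inequality through $x_i$ gives

$$\sum_id_T(\theta_{b_T(i)},\theta_{c^*(i)})^2\le K,\qquad\text{where }K=O(s)\,\mathrm{OPT}.$$

Take a minimum spanning tree of the optimal centers under $d_T$, with edge lengths $g_{T,e}$. Put $X_e=(c^*)^{-1}(U_e)$ and $A_{T,e}=b_T^{-1}(U_e)$. Centers on opposite sides of $e$ are at distance at least $g_{T,e}$, so

$$|A_{T,e}\triangle X_e|\;g_{T,e}^2\le K. \tag{4}$$

The *type* of $T$ is its tree together with the values $\chi_{X_e}(A_{T,e})$. There are at most $k^{k-2}k^{k-1}\le k^{2k}$ types. Hence the tuples of some one type form a set $\mathcal C$ of $(w^*)^{\otimes s}$-measure at least $2^{-s}k^{-2k}$. Let $J$ be the set of features that occur in these tuples. Since $\mathcal C\subseteq J^s$,

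$$\sum_{l\in J}w_l^*\ge\tfrac12k^{-2k/s}. \tag{5}$$

Fix $T_0\in\mathcal C$. In Step 3, take the seed $b_{T_0}$ and the common tree of $\mathcal C$. Take $B_e\in\mathcal L(A_{T_0,e})$ nearest to $X_e$, and order the edges by increasing $\delta_e=|B_e\triangle X_e|$. By Lemma 1 and (4), $\delta_eg_{T,e}^2\le9K$ for every $T\in\mathcal C$.

We charge mistakes to cuts, as in the analysis of threshold trees by Dasgupta et al. (2020). If $c(i)\ne c^*(i)$, charge $i$ to the edge $e$ at which Step 4 discards $c^*(i)$. Then $i\in B_e\triangle X_e$, so $e$ is charged at most $\delta_e$ times. The path from $c^*(i)$ to $c(i)$ lies in the subtree present just before $e$ is deleted, and every edge $e'$ of that subtree has $\delta_{e'}\ge\delta_e\ge1$. Thus $d_T(\theta_{c(i)},\theta_{c^*(i)})^2\le9k^2K/\delta_e$.

These quantities sum to at most $9k^3K$. Hence, for every $T\in\mathcal C$,

$$\sum_id_T(x_i,\theta_{c(i)})^2=O(sk^3)\,\mathrm{OPT}.$$

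By (3), $D_l(c)=O(sk^3)D_l(c^*)$ for all $l\in J$. Property 4 and (5) complete the proof. □

## D PROOF OF THEOREM 3

### D.1 ANCHORING THE CLUSTERS

Consider an array with $q\ge1$ columns and entries in $\{0,\dots,4\}$. Its rows are $k$ *anchors* and $N\ge1$ *items*. For a map $\sigma$ from items to anchors, let $\nu(\sigma)$ be the number of columns in which every item has the same entry as its anchor.

**Lemma 2.** *For every integer $r\ge1$, one can build an instance of (1) with $k$ clusters, $p=q^r$ features and $n=k^2NP+N$ points, whose coordinates have $O(r+\log n)$ bits. From any clustering with ratio $\rho$, one can read off a map $\hat\sigma$ with*

$$\nu(\hat\sigma)^r+1\ge(4k^2\rho)^{-\gamma}\max_\sigma\nu(\sigma)^r.$$

*Proof.* The features are the $r$-tuples of columns. For a row $i$ and a feature $l$, read the corresponding entries as a base-5 integer $y_{il}$. Put $\Lambda=NP+k$ and $\Delta=N\phi(1/2)$. Item $i$ becomes the point $(\Lambda y_{il})_l$. Anchor $a\in[k]$ becomes $kNP$ copies of the point $(\Lambda y_{al}+a)_l$.

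In each feature, distinct anchors differ by at least 1. An item $i$ and an anchor $a$ differ by a number in $[1,k]$ if $y_{il}=y_{al}$, and by at least $NP$ otherwise.

Given $\sigma$, put the centers at the anchors and assign the items according to $\sigma$. Then $\nu(\sigma)^r$ features have $D_l\le N\phi(k)\le4k^2\Delta$. So $\mathrm{OPT}^{-\gamma}\ge\nu(\sigma)^r(4k^2\Delta)^{-\gamma}$.

Given $c$, choose for each anchor a *home* cluster that contains at least $NP$ of its copies. If two anchors share a home, pairing their copies gives $D_l\ge P\Delta$ for all $l$. In this case choose $\hat\sigma$ arbitrarily.

Otherwise every cluster is the home of exactly one anchor, and we let $\hat\sigma(i)$ be the anchor whose home contains $i$. Pairing the items with distinct copies of their anchors gives $D_l\ge\Delta$ for all $l$. All but $\nu(\hat\sigma)^r$ features have $D_l\ge\phi(NP/2)\ge P\Delta$.

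In both cases $F(c)^{-\gamma}\le(\nu(\hat\sigma)^r+1)\Delta^{-\gamma}$, and the lemma follows. □

### D.2 CHECKING CONSTRAINTS THROUGH TWO-COLORINGS

We start from a system of $M$ constraints over an alphabet of size 7. Each constraint involves one *left* and one *right* variable, and each variable occurs in between 1 and $d$ constraints. Under Gap-ETH there are constants $d,\kappa,\delta>0$ such that no randomized algorithm running in time $O(2^{\delta M})$ distinguishes these two cases:

- the system is satisfiable;
- every assignment satisfies fewer than $(1-6\kappa)M$ constraints.

This follows from the linear-size degree reduction of Papadimitriou & Yannakakis (1991). One takes a left variable for each clause, ranging over its satisfying assignments, and one consistency constraint for each occurrence of a Boolean variable.

Put $m=\lfloor k/2\rfloor$ and $\ell=\lfloor\log m/(2\log(7\cdot2^d))\rfloor$, with natural logarithms. Throughout, $k$ is large and fixed while $M\to\infty$. Split each side into groups of $\ell$ variables, with at most one smaller group on each side. Such grouping is familiar from lower bounds for graph homomorphism (Cygan et al., 2017). The groups are our items. Their number $N$ satisfies

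$$N\le3M/\ell,\qquad m^N\le e^{C_1M},\qquad\text{where }C_1=12\log(7\cdot2^d).$$

Make the following independent uniform choices.

- For each item $i$ and each $a\in[m]$, choose an assignment $\xi_i(a)$ to the variables of $i$.
- For each constraint $e$, with left item $i_e$ and right item $i'_e$, choose $v_e,v'_e\in\{\pm1\}^m$. We attach $v_e$ to $i_e$ and $v'_e$ to $i'_e$.

Define a matrix $G_e\in\{-1,0,1\}^{m\times m}$ by

$$G_e(a,b)=v_e(a)\,v'_e(b)\,\mathbf 1\{\xi_{i_e}(a)\text{ and }\xi_{i'_e}(b)\text{ satisfy }e\}.$$

A *labeling* is a map $\sigma$ from items to $[m]$. It *decodes* to the assignment $(\xi_i(\sigma(i)))_i$. Write $\sigma(e)=(\sigma(i_e),\sigma(i'_e))$. The *table* of $\sigma$ is the family of matrices

$$T^\sigma_G(a,b)=\#\{e:G_e=G,\ \sigma(e)=(a,b)\},\qquad G\in\{-1,0,1\}^{m\times m}.$$

For $h,h'\in\{\pm1\}^m$, the numbers $h^\top T_G^\sigma h'$ depend on only one bit of each item's label. The next lemma shows that matching these numbers for even an exponentially small fraction of the pairs $(h,h')$ forces a good assignment.

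**Lemma 3.** *There are $\eta\in(0,1)$ and $m_0$, depending only on $d$ and $\kappa$, such that the following holds for fixed $m\ge m_0$. If the system is satisfiable, then with probability $1-o(1)$ there is a labeling $\sigma$ with this property. Every labeling $\hat\sigma$ for which at least $2^{(2-\eta)m}$ pairs of sign vectors $(h,h')$ satisfy*

$$h^\top T_G^{\hat\sigma}h'=h^\top T_G^\sigma h'\quad\text{for all }G \tag{6}$$

*decodes to an assignment satisfying at least $(1-6\kappa)M$ constraints.*

We use Lemma 1 of Cohen et al. (2015) in the following form. For a subspace $W$ of a Euclidean coordinate space and $\alpha>0$, there is a diagonal matrix $\Gamma$ with entries in $[0,1]$ such that:

- at most $(\dim W)/\alpha$ diagonal entries of $\Gamma$ differ from 1;
- every diagonal entry of the orthogonal projection $\Pi$ onto $\Gamma W$ is at most $\alpha$.

*Proof.* Put $\alpha=(\kappa/(2C_1+2))^2$ and $\eta=\kappa\alpha/6$. Take $m_0\ge2/\eta$ with $2e^{-\sqrt{m_0}}\le\kappa/2$.

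**Step 1: Choosing $\sigma$.** Fix a satisfying assignment. Call $a$ *correct* for item $i$ if $\xi_i(a)$ agrees with this assignment and every sign vector attached to $i$ equals $+1$ at $a$. For each item, these $m$ events are independent and have a common probability of at least $(7\cdot2^d)^{-\ell}\ge m^{-1/2}$.

Choose $\sigma(i)$ uniformly among the correct indices, or uniformly in $[m]$ if there are none. By symmetry, $\sigma(i)$ is uniform on $[m]$. Also $\Pr(G_e(\sigma(e))\ne1)\le2e^{-\sqrt m}\le\kappa/2$.

The random choices belonging to different items are independent, and each constraint shares an item with at most $2d\ell$ constraints. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

(i) $G_e(\sigma(e))=1$ for all but $\kappa M$ constraints;

(ii) each element of $[m]^2$ equals $\sigma(e)$ for at most $2M/m^2$ constraints.

**Step 2: A small subspace.** Let $\mathcal H$ be any set of at least $2^{(2-\eta)m}$ pairs of sign vectors. Let $W$ be the space of $m\times m$ matrices $E$ with $h^\top Eh'=0$ for all $(h,h')\in\mathcal H$.

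By averaging, at least $2^{(1-\eta)m-1}$ vectors $h'$ are each paired with at least $2^{(1-\eta)m-1}$ vectors $h$. A subspace of dimension $j$ contains at most $2^j$ sign vectors, because some $j$ coordinates determine the others (Odlyzko, 1988). So there are at least $(1-\eta)m-1$ linearly independent vectors $h'$, each paired with at least $(1-\eta)m-1$ linearly independent vectors $h$. The corresponding matrices $hh'^\top$ are linearly independent. Hence

$$\dim W\le m^2-((1-\eta)m-1)^2\le3\eta m^2.$$

For each $\mathcal H$, fix operators $\Gamma$ and $\Pi$ on $\mathbb R^{m\times m}$ as in the cited lemma. They do not depend on any random choice. At most $\kappa m^2/2$ diagonal entries of $\Gamma$ differ from 1.

**Step 3: A uniform error bound.** Fix $\mathcal H$ and a labeling $\tau$, and put

$$Z(\tau)=\sum_e(\Gamma\Pi G_e)(\tau(e)).$$

Given all the $\xi_i(a)$, the summands are independent and have the form $v_e^\top B_ev'_e$. The entries of $B_e$ are bounded in absolute value by those of one row of $\Pi$. The squared norm of that row is its diagonal entry, so $\|B_e\|_F^2\le\alpha$.

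Since $\cosh x\le e^{x^2/2}$, replacing $v_e$ and then $v'_e$ by standard Gaussian vectors cannot decrease the moment generating function. For $|\lambda|=1/(2\sqrt\alpha)$, this gives

$$\mathbb E\exp(\lambda v_e^\top B_ev'_e)\le\det(I-\lambda^2B_e^\top B_e)^{-1/2}\le(1-\lambda^2\alpha)^{-1/2}\le2.$$

Therefore $\Pr(|Z(\tau)|>\kappa M)\le2^{M+1}e^{-(C_1+1)M}$. There are at most $e^{C_1M}$ labelings, and the number of sets $\mathcal H$ does not depend on $M$. So, with probability $1-o(1)$:

(iii) $|Z(\tau)|\le\kappa M$ for all $\mathcal H$ and all $\tau$.

**Step 4: Decoding.** Assume (i)–(iii). Let $\hat\sigma$ be as in the statement, and let $\mathcal H$ be the set of pairs satisfying (6). Then $E_G=T_G^{\hat\sigma}-T_G^\sigma$ lies in $W$ for every $G$, so

$$\langle E_G,\Gamma(I-\Pi)G\rangle=\langle\Gamma E_G,(I-\Pi)G\rangle=0.$$

Summing over $G$ gives

$$\sum_e(\Gamma G_e)(\hat\sigma(e))-Z(\hat\sigma)=\sum_e(\Gamma G_e)(\sigma(e))-Z(\sigma).$$

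By (i) and (ii), all but $2\kappa M$ terms of the sum on the right equal 1, and the others are at least $-1$. By (iii), the sum on the left is then at least $(1-6\kappa)M$. Each of its terms is at most 1, and is zero unless the assignment decoded from $\hat\sigma$ satisfies $e$. □

### D.3 THE REDUCTION

Suppose an algorithm for $k$ clusters runs in time $O(L^s)$ and has ratio $\rho=k^{\epsilon_0k/s}$. Put

$$r=\left\lfloor\frac{\delta\ell}{6(\beta+3)s}\right\rfloor.$$

The condition $1\le s\le\epsilon_0\log k$ forces $k\ge e^{1/\epsilon_0}$. For small enough $\epsilon_0$, it therefore gives $m\ge m_0$, $r\ge1$ and $r=\Omega(\log k/s)$, with an implied constant independent of $\epsilon_0$. After decreasing $\epsilon_0$ if necessary, we have

$$(4k^2\rho)^\gamma\le2^{\eta mr-1}. \tag{7}$$

Make the random choices of Section D.2. Enumerate all families $T=(T_G)_G$ of $m\times m$ matrices with entries in $\{0,\dots,M\}$. As $m$ is fixed, there are only polynomially many.

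For each $T$, build an array on the $N$ items, with $m$ left anchors, $m$ right anchors, and one spare anchor if $k$ is odd. The array has one column for each $(h,h',y)\in\{\pm1\}^m\times\{\pm1\}^m\times\{\pm1\}^N$ such that

$$\sum_{e:\,G_e=G}y_{i_e}y_{i'_e}=h^\top T_Gh'\quad\text{for all }G. \tag{8}$$

In this column, the left anchors carry the signs $h$, the right anchors carry $h'$, and the items carry $y$. Signs are written as 0 and 1 on the left, and as 2 and 3 on the right. The spare anchor carries 4. Thus any map with $\nu>0$ sends each item to an anchor on its own side, and so is a labeling.

Skip $T$ if the array has no columns. Otherwise, run the algorithm on the instance of Lemma 2 to obtain $\hat\sigma$. Accept if, for some $T$, the map $\hat\sigma$ is a labeling that decodes to an assignment satisfying at least $(1-6\kappa)M$ constraints.

**Correctness.** A system with no such assignment is never accepted. Suppose the system is satisfiable, let $\sigma$ be the labeling of Lemma 3, and consider $T=T^\sigma$.

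Given a labeling $\tau$ and a pair $(h,h')$, exactly one $y$ gives every item the sign of its anchor. For this $y$, the left side of (8) is $h^\top T_G^\tau h'$. In particular, $\nu(\sigma)=4^m$. Lemma 2 and (7) give

$$\nu(\hat\sigma)^r+1\ge2\cdot2^{(2-\eta)mr},$$

so $\nu(\hat\sigma)\ge2^{(2-\eta)m}$. Hence $\hat\sigma$ is a labeling, and $\nu(\hat\sigma)$ is exactly the number of pairs satisfying (6). By Lemma 3, we accept with probability $1-o(1)$.

**Running time.** Each array has at most $2^{N+k}$ columns. Since $k$ and $r$ are fixed, the instance of Lemma 2 has length $O(2^{(\beta+3)rN})$, and it can be built and decoded within the same bound. Each $T$ therefore takes time $O(2^{(\beta+3)rsN})=O(2^{\delta M/2})$. The total time is $M^{O(1)}2^{\delta M/2}=O(2^{\delta M})$, contradicting Gap-ETH. □
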